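\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\muon}{\texttt{Muon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\msign}{\mathsf{msign}}
\DeclareMathOperator{\sign}{\mathsf{sign}}
\DeclareMathOperator{\sym}{\mathsf{sym}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Condition-Number-Free Matrix Factorization by Muon\\ from Initializations of Any Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Huang, Chi and Chen proved that momentum-free \muon{} factorizes a positive semidefinite $d\times d$ matrix in a number of iterations that does not depend on its condition number. Their initialization is a multiple of an orthonormal matrix. When the factor has $k<d$ columns, the multiple must be extremely small, at a scale that depends on the condition number. We remove these requirements for \muon{} with any fixed positive momentum. Under an explicit learning rate schedule, accuracy $\eps$ is reached in $O(\log(d/\eps))$ iterations from every initialization when $k\ge d$, and from a Gaussian initialization of any scale whenever $k$ is at least the rank. No bound involves the condition number. For the original geometric schedule, with or without momentum, we show that an initialization of size $(\eps/d)^{O(1)}$ suffices, and that a power of $\eps$ is necessary. The main new tool is a five-step cycle along which the target cancels from the momentum buffer, so that \muon{} solves a perfectly conditioned problem that erases its initialization.
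\end{abstract}

\section{Introduction}

The \muon{} optimizer \cite{jordan} moves a weight matrix along the polar factor of a momentum buffer, and has proved effective in training large language models \cite{liu}. A common explanation is that orthogonalization acts as a preconditioner. Ma, Huang, Chi and Chen \cite{ma} made this precise for matrix factorization, for trajectories that are aligned with the target after the first step. This paper asks whether the same benefit is available without such a start.

\subsection{\muon{} for matrix factorization and prior theory}

Let $M=V\Lambda V^\top\in\R^{d\times d}$ be positive semidefinite of rank $r\ge1$. Here $V\in\R^{d\times r}$ has orthonormal columns, and $\Lambda$ is diagonal with condition number $\kappa$. For $k\ge r$, consider
\[
\mathop{\text{minimize}}_{U\in\R^{d\times k}}\quad f(U)=\tfrac14\|UU^\top-M\|_{\mathrm F}^2,\qquad \nabla f(U)=(UU^\top-M)U .
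\]
With momentum $\mu\in[0,1)$, learning rates $\eta_t\ge0$ and $B_{-1}=0$, \muon{} iterates
\begin{equation}\label{eq:muon}
B_t=\mu B_{t-1}+\nabla f(U_t),\qquad U_{t+1}=U_t-\eta_t\msign(B_t).
\end{equation}
To define $\msign$, put $n=\min\{d,k\}$ and let $\cO$ be the set of $d\times k$ matrices whose $n$ singular values equal one. As in \cite{ma}, $\msign(B)$ is a point of $\cO$ nearest to $B$ in Frobenius norm. Ties are broken by any fixed measurable rule.

Theorem~1 of \cite{ma} treats $\mu=0$ and $U_0=\alpha Q$ with $Q\in\cO$. Given $\lmax\ge\|M\|$, it shows that geometrically decaying learning rates give $\|U_TU_T^\top-M\|\le\eps$ with $T=O(\log(\lmax/\eps))$. For $k\ge d$, the scale $\alpha$ may be of order $\sqrt{\lmax}$. For $k<d$, the matrix $Q$ is uniformly random, the learning rates are
\begin{equation}\label{eq:geo}
\eta_t=C_t\sqrt{\lmax}\,\rho^t,\qquad C_t\ \text{independent and uniform on }[1,2],
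\end{equation}
and $\alpha$ must be very small. The proof \cite[Lemma~7]{ma} takes $\log(1/\alpha)$ of order $T\log(2r\kappa)$ if $k=r$, and of order $T^2+T\log(k\kappa)$ if $k>r$. Thus $\kappa$ reappears in the initialization. The authors pose the relaxation of these conditions, and convergence from a broader range of initializations, as open problems.

\subsection{This paper: preconditioning without small initialization}

We prove the following results, which Table~\ref{tab} compares with \cite{ma}.
\begin{itemize}
\item \emph{Initializations of any scale} (Theorem~\ref{thm:main}). For every $\mu\in(0,1)$, a warm-up of logarithmic length followed by \eqref{eq:geo} reaches accuracy $\eps$. This covers every $U_0$ if $k\ge d$, and almost every $U_0$ if $r\le k<d$. The update \eqref{eq:muon} is unchanged, and the schedule is drawn in advance.
\item \emph{The geometric schedule alone} (Theorems~\ref{thm:small} and~\ref{thm:lower}). For every $\mu\in[0,1)$, a polynomially small initialization suffices, with a threshold free of $\kappa$. In the setting of \cite{ma}, the threshold cannot exceed $\sqrt{2\eps}$.
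\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{cclccl}
\toprule
width & momentum & initialization & warm-up & iterations & reference\\
\midrule
$k\ge d$ & $0$ & multiple of an orthonormal matrix & no & $\log(1/\eps)$ & \cite{ma}\\
$k\ge d$ & $(0,1)$ & arbitrary & yes & $\log(d/\eps)$ & Theorem~\ref{thm:main}\\
\midrule
$r=k<d$ & $0$ & random, $\alpha\le\eps^{C\log(2r\kappa)}$ & no & $\log(1/\eps)$ & \cite{ma}\\
$r<k<d$ & $0$ & random, $\alpha\le\eps^{C\log(k\kappa/\eps)}$ & no & $\log(1/\eps)$ & \cite{ma}\\
$r\le k<d$ & $[0,1)$ & random, $\alpha\le(\eps/d)^{C}$ & no & $\log(1/\eps)$ & Theorem~\ref{thm:small}\\
$r\le k<d$ & $(0,1)$ & Gaussian, any scale & yes & $\log(d/\eps)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Guarantees for \muon{} at constant failure probability, in units where $\|M\|,\|U_0\|\le1$. Further conditions on $\alpha$ in \cite{ma}, which involve $d$, are omitted.}\label{tab}
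\end{table}

\subsection{Further related work}

Kang et al.\ \cite{kang} study a continuous-time spectral flow for two-factor models. They obtain uniform growth of singular values, and convergence from almost every initialization provided the factors stay bounded. Rhee, Simon and Karkada \cite{rhee} give heuristic alignment rates from small initialization. They also propose a spiked schedule that aligns two small factors in two steps, which is the closest earlier use of a designed schedule for this problem. Parviz, Mishne and Cloninger \cite{parviz} find empirically that comparisons of \muon{} with other optimizers on matrix factorization are sensitive to tuning. Outside \muon, scaled gradient descent has a linear rate free of $\kappa$ from spectral initialization \cite{tong}, and after an initial phase from small random initialization \cite{xu}.

Section~\ref{sec:small} takes from \cite{ma} the decoupled scalar dynamics, the comparison with an auxiliary trajectory, and the use of random learning rates for small-ball and moment bounds. It adds momentum, and an entrywise perturbation analysis that removes $\kappa$. To our knowledge, the cycle in Section~\ref{sec:main} is new.

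\subsection{Notation}

We write $\|\cdot\|$ for the spectral norm, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $\sym(X)=(X+X^\top)/2$. Positive constants $c,C$ depend only on $\mu$ and $\rho$, and may change between occurrences. In a matrix identity, $O(x)$ is a matrix of norm at most $Cx$. For $Q\in\cO$ put
\[
\zeta(Q)=\|(I-QQ^\top)M\|,\qquad M_Q=QQ^\top MQQ^\top .
\]
Then $\zeta\equiv0$ if $k\ge d$, and always
\begin{equation}\label{eq:zeta}
\|M-M_Q\|\le2\zeta(Q),\qquad |\zeta(Q)-\zeta(Q')|\le2\|M\|\,\|Q-Q'\| .
\end{equation}
The iteration is invariant under $(U,\eta,M,B)\mapsto(aU,a\eta,a^2M,a^3B)$ for $a>0$. We use this to choose units.

\section{Main results}

\subsection{Convergence guarantees from initializations of any scale}

Fix $\mu\in(0,1)$. Choose $y,z>1$ such that $(p_0,\dots,p_4)=(1,-1,y,-z,1)$ satisfies
\begin{equation}\label{eq:cancel}
\sum_{i=0}^4\mu^{4-i}p_i=0,\qquad \sum_{i=0}^4\mu^{4-i}p_i^3=0 .
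\end{equation}
Such numbers exist. The first equation gives $z=\mu y+\mu^{-1}-\mu^2+\mu^3$, which exceeds $1$ for $y\ge1$. The second sum is then a cubic in $y$ with leading coefficient $\mu^2-\mu^4>0$, and its value at $y=1$ is $\mu(z-z^3)<0$.

Let $\omega=1-(1-\mu)/800$. The schedule $\mathsf{Round}(q,s,J,\beta,P)$ consists of the following learning rates.
\begin{enumerate}
\item \emph{Launch:} one step of size $q$.
\item \emph{Cycles:} for $j=0,\dots,J-1$, five steps of sizes
\[
2q,\qquad(1+y)q,\qquad(y+z)q,\qquad(1+z)q,\qquad(1-\mu)s\,\omega^j .
\]
\item \emph{Return:} one step of size $q-\beta$.
\item \emph{Pause:} $P$ steps of size $0$.
\end{enumerate}
The only feature of $U_0$ that matters, apart from its norm, is the overlap
\[
\gamma(U_0)=\sigma_r\big(V^\top\msign(\nabla f(U_0))\big)\in[0,1].
\]
It equals $1$ for every $U_0$ when $k\ge d$.

\begin{theorem}\label{thm:main}
For every $\mu\in(0,1)$ there are constants $C_0,C$ such that the following holds. Let $R>0$, $0<\eps\le R^2/2$, $0<\delta\le1/2$ and $0<\gamma\le1$, with $\gamma=1$ if $k\ge d$. Put
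\[
L=\log\frac{nR^2}{\gamma\delta\eps}.
\]
There is a random schedule of fixed length $T$, not depending on $M$ or $U_0$, such that
\[
\mathbb P\big(\|U_TU_T^\top-M\|\le\eps\big)\ge1-\delta
\]
for all $M$ and $U_0$ with $\|M\|\le R^2$, $\|U_0\|\le R$ and $\gamma(U_0)\ge\gamma$. It can be chosen as follows.
\begin{itemize}
\item[(a)] If $k\ge d$, then $T\le CL$ and all learning rates are at most $CR$.
\item[(b)] If $r\le k<d$, then for any prescribed $S\ge(kL/(\gamma\delta))^{C_0}$, all learning rates are at most $SR$ and
\[
T\le CL\Big(1+\frac{L}{\log S}\Big).
\]
\end{itemize}
The schedule consists of one round in (a) and one or more rounds in (b), followed by \eqref{eq:geo} with $\lmax=R^2$.
\end{theorem}

In (b), any admissible $S$ that is at least a fixed positive power of $e^L$ gives $T=O(L)$. The smallest $S$ gives $T=O(L^2)$, with learning rates only polylogarithmic in $1/\eps$. For standard initializations the overlap costs $O(\log(d/\delta))$ in $L$, uniformly in the scale and the target. This is shown by the next lemma, proved in Appendix~\ref{app:init}.

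\begin{lemma}\label{lem:init}
Let $r\le k<d$ and $0<\delta\le1/2$. Then $\gamma(U_0)>0$ for almost every $U_0$. Suppose that, for some $\alpha_0>0$,
\begin{itemize}
\item[(i)] $U_0$ has independent $N(0,\alpha_0^2)$ entries, or
\item[(ii)] $U_0=\alpha Q$, with $Q$ uniform on $\cO$ and $\alpha^2$ independent and uniform on $[\alpha_0^2,2\alpha_0^2]$.
\end{itemize}
Then, with probability at least $1-\delta$, both $\gamma(U_0)$ and $\sigma_r(V^\top U_0)/\|U_0\|$ are at least $(\delta/d)^{C}$, for an absolute constant $C$.
\end{lemma}

\subsection{Guarantees and a lower bound for the geometric schedule}

Put $\rho_0=2/3$, and $\rho_\mu=1-(1-\mu)/60$ for $\mu>0$.

\begin{theorem}\label{thm:small}
Let $\mu\in[0,1)$, $\rho\in[\rho_\mu,1)$, $\|M\|\le\lmax$, $0<\eps<\lmax$ and $0<\delta<1$. Use the schedule \eqref{eq:geo}. Suppose that
\[
\|U_0\|\le c\sqrt{\lmax}\,\Big(\frac{\eps}{\lmax}\Big)^{C}\Big(\frac\delta n\Big)^{30},
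\]
and, if $k<d$, that $0<\|U_0\|^2\le\sqrt{\lmax}\,\sigma_r(V^\top U_0)$. Then $\|U_TU_T^\top-M\|\le\eps$ with probability at least $1-\delta$, where
\[
T=\Big\lceil\frac1{1-\rho}\log\frac{2\lmax}{(1-\rho)^2\eps}\Big\rceil .
\]
\end{theorem}

By Lemma~\ref{lem:init}, a uniformly random $U_0=\alpha Q$ meets the hypotheses with probability at least $1-\delta$ once $\alpha\le c\sqrt{\lmax}\,(\eps\delta/(d\lmax))^C$. For $\mu=0$ this strengthens \cite[Theorem~1(b)]{ma}, with the same algorithm and schedule. A power of $\eps$ is unavoidable, as the next theorem shows. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\mu=0$, $k=r=1$ and $\rho\in(0,1)$, and let $d$ be large enough in terms of $\rho$. Let $0<\eps\le\lmax/2$ and $M=2\eps vv^\top$ for a unit vector $v$. Use the schedule \eqref{eq:geo}, with $U_0$ uniform on the sphere of any radius $\alpha\ge\sqrt{2\eps}$. With probability at least $0.99$, one has $\|U_tU_t^\top-M\|>\eps$ for all $t\ge0$.
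\end{theorem}

\begin{remark}
Take $\eps=\lmax/2$. Then the scale $\alpha=\sqrt{\lmax}$, which \cite{ma} allows for $k\ge d$, fails for $k<d$ at every fixed $\rho$. Some change of schedule is therefore needed to remove the smallness assumption from their theorem.
\end{remark}

\subsection{Intuition}

Take $q=1$ and $\|M\|$ small, and suppose $U=Q\in\cO$ with an empty buffer and $\zeta(Q)=0$. The four long steps of a cycle visit $p_0Q,\dots,p_4Q$, where the gradients are $p_i^3Q-p_iMQ$. By \eqref{eq:cancel}, these gradients cancel in the buffer.

If $U$ is only close to $\cO$, what survives the cancellation is, to first order, a positive multiple of $U-\msign(U)$. The short fifth step is then a \muon{} step for the squared distance to $\cO$, a problem in which $M$ does not appear. Repeated cycles drive all singular values of $U$ to $1$ at a constant rate. The return step then lands near the origin, where the analysis behind Theorem~\ref{thm:small} applies.

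When $k<d$, the cycles can only reach an accuracy of order $\zeta(Q)$. We therefore return to $\beta Q$ with a small $\beta>0$. The next launch replaces the column space of $Q$ by approximately that of $(\beta^2I-M)Q$, which lowers $\zeta$. Successive rounds alternate these two effects.

\section{Analysis for the geometric schedule (proof of Theorem~\ref{thm:small})}\label{sec:small}

In this section $\lmax=1$, $h_t=\rho^t$ and $K=1/(1-\rho)\ge3$. We prove a statement that allows a general initial buffer, for later use.

\begin{proposition}\label{prop:decay}
Let $\mu\in[0,1)$, $\rho\in[\rho_\mu,1)$, $\|M\|\le1$ and $T\ge1$. Run \eqref{eq:muon} with the schedule \eqref{eq:geo} from a given pair $(U_0,B_0)$. Suppose that
\[
\max\{\|U_0\|,\ \|B_0\|,\ \zeta(\msign B_0)\}\le\xi:=C^{-T}(\delta/n)^{30}.
\]
Then, with probability at least $1-\delta$, $\|U_tU_t^\top-M\|\le2K^2\rho^t$ for all $1\le t\le T$.
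\end{proposition}

\subsection{Step 1: scalar dynamics with momentum}

For $\lambda\in[0,1]$ let $g(u)=(u^2-\lambda)u$. With the convention $\sign(0)=-1$, define
\begin{equation}\label{eq:scalar}
u_0=b_0=0,\qquad u_{t+1}=u_t-\eta_t\sign(b_t),\qquad b_{t+1}=\mu b_t+g(u_{t+1}).
\end{equation}

\begin{lemma}\label{lem:scalar}
For every choice of $\eta_t\in[h_t,2h_t]$, the error $\Delta_t=\big||u_t|-\sqrt\lambda\big|$ satisfies $\Delta_t\le Kh_t$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:moment}
Let the $\eta_t$ be drawn from \eqref{eq:geo}. Put $\ell_t=\lambda+h_t^2$ and $Y_t=1+h_t\ell_t/|b_t|$. Then $\mathbb E\prod_{t=1}^TY_t^{1/4}\le C^T$.
\end{lemma}

Lemma~\ref{lem:moment} compares the buffer with its own natural size $h_t\ell_t$. This makes the bound uniform in $\lambda$, including $\lambda=0$.

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
For $\mu=0$ the argument is that of \cite{ma}. Each step points toward a nearest point of $\{\pm\sqrt\lambda\}$ or starts at one, so $\Delta_{t+1}\le\max\{\Delta_t-\eta_t,\eta_t\}$. We have $\Delta_0\le1$, $Kh_t-h_t=Kh_{t+1}$ and $2h_t\le Kh_{t+1}$, and the claim follows by induction.

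Now let $\mu>0$ and $A=16/(1-\mu)$. We first show that
\begin{equation}\label{eq:sign}
\operatorname{dist}\big(u_t,\{0,\pm\sqrt\lambda\}\big)\ge Ah_t\quad\Longrightarrow\quad\sign(b_t)=\sign(g(u_t)).
\end{equation}
We have $b_t=\sum_{j=0}^t\mu^jg(u_{t-j})$ and $|u_{t-j}-u_t|\le2j\rho^{-j}h_t$. Factoring $g$ into linear terms gives
\[
|g(u_{t-j})/g(u_t)-1|\le(1+2j\rho^{-j}/A)^3-1 .
\]
The right side increases in $j$. So its average over $0\le j\le t$ with weights $\mu^j$ is at most its expectation under the law $(1-\mu)\mu^j$, $j\ge0$. Since $1-\mu/\rho^3\ge0.95(1-\mu)$, under this law
\[
\mathbb E(j\rho^{-j})^3\le\frac{6(1-\mu)}{(1-\mu/\rho^3)^4}\le\frac8{(1-\mu)^3}.
\]
By Minkowski's inequality the average is at most $(5/4)^3-1<1$. This proves \eqref{eq:sign}.

Call $t$ \emph{far} if $\Delta_t>Ah_t$. Since $A\le K$, only far times need attention. Let $t$ be far, and let $t_1$ be the first time in the run of consecutive far times that contains $t$. Time $0$ is not far, so $\Delta_{t_1}\le(A+2)h_{t_1}/\rho$. A step taken at a far time is too short to reach $\pm\sqrt\lambda$.

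If $|u_{t_1}|>\sqrt\lambda$, then by \eqref{eq:sign} each step of the run reduces $\Delta$ by its length. Suppose instead that $|u_{t_1}|<\sqrt\lambda$. If a step of the run ends while moving away from $0$, then the new gradient has the sign of the old buffer, and the next step keeps the same direction. The path therefore moves toward $0$ for a total distance of at most $|u_{t_1}|$, and away from $0$ afterwards. By \eqref{eq:sign}, that distance is zero unless $|u_{t_1}|<Ah_{t_1}$. In both cases
\[
\Delta_t\le\Big(\frac{A+2}\rho+2A\Big)h_{t_1}-\sum_{j=t_1}^{t-1}\eta_j\le Kh_{t_1}-\sum_{j=t_1}^{t-1}h_j=Kh_t,
\]
because $(A+2)/\rho+2A\le60/(1-\mu)\le K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Condition on $\eta_0,\dots,\eta_{t-2}$. Then $u_t$ is uniform on an interval of length $h_{t-1}\ge h_t$, and $b_t=p(u_t)$ for the fixed monic cubic $p=g+\mu b_{t-1}$. By Lemma~\ref{lem:scalar}, every $u$ in this interval satisfies $||u|-\sqrt\lambda|\le Kh_t$. Let $0<x\le1$.

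If $\sqrt\lambda>10Kh_t$, then $p'(u)=3u^2-\lambda\ge\ell_t$ on the interval. The set where $|p|\le xh_t\ell_t$ then has length at most $2xh_t$. Otherwise $\ell_t\le Ch_t^2$. Every point of that set then lies within $Cx^{1/3}h_t$ of one of the three complex roots of $p$.

In both cases the conditional probability of $|b_t|\le xh_t\ell_t$ is at most $Cx^{1/3}$. Hence the conditional expectation of $Y_t^{1/4}$ is at most $C$. As $Y_1,\dots,Y_{t-1}$ are determined by the conditioning, the lemma follows by iteration.
\end{proof}

\subsection{Step 2: linearization around a diagonal trajectory}

Let $Q=-\msign(B_0)$. Choose orthonormal bases of $\R^d$ and $\R^k$ in which $Q$ is the rectangular identity and $M_Q$ is diagonal, with entries $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$ followed by zeros. For $k<d$ this is done by diagonalizing $Q^\top MQ$, and for $k\ge d$ by diagonalizing $M$. These choices do not depend on the learning rates.

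Let $u_{i,t},b_{i,t},\ell_{i,t},Y_{i,t}$ be the quantities of Step~1 for $\lambda=\lambda_i$. Let $\widetilde U_t$ and $\widetilde B_t$ be the $d\times k$ diagonal matrices with entries $u_{i,t}$ and $b_{i,t}$. Then $\widetilde U_1=\eta_0Q$ and $\widetilde B_0=0$. By Lemma~\ref{lem:moment} and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\max_{i\le n}\prod_{t=1}^TY_{i,t}\le C^T(n/\delta)^4 .
\end{equation}
We work on this event. For $1\le t\le T$ the matrices $\widetilde B_t$ have full rank, and $(\widetilde U_t,\widetilde B_t)$ follows \eqref{eq:muon} with target $M_Q$.

Let $\mathcal H_t$ be the derivative of $U\mapsto(UU^\top-M_Q)U$ at $\widetilde U_t$, and let $\mathcal J_t$ be the derivative of $\msign$ at $\widetilde B_t$. Dropping the index $t$, direct calculation and Lemma~\ref{lem:polar} give
\begin{equation}\label{eq:entries}
(\mathcal HD)_{ij}=(u_i^2+u_j^2-\lambda_i)D_{ij}+u_iu_jD_{ji},\qquad
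(\mathcal JF)_{ij}=\frac{F_{ij}-\sign(b_ib_j)F_{ji}}{|b_i|+|b_j|}.
\end{equation}
Here $u_i=b_i=\lambda_i=0$ for $i>n$, and entries outside the matrix are zero. The linearized step is
\[
\mathcal L_t(D,F)=(D-\eta_t\mathcal J_tF^+,\,F^+),\qquad F^+=\mu F+\mathcal H_tD .
\]
We give pairs the norm $\|D\|+\|F\|$.

\begin{lemma}\label{lem:linear}
On the event \eqref{eq:good}, $\|\mathcal L_t\cdots\mathcal L_{t'}\|\le G$ and $\sigma_n(\widetilde B_t)\ge1/G$ for all $1\le t'\le t\le T$, where $G=C^T(n/\delta)^5\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:entries}, each $\mathcal L_t$ acts separately on each set of positions $\{(i,j),(j,i)\}$. Fix such a set with $i\le j$, so that $i\le n$ and $\lambda_j\le\lambda_i$. Write $|\cdot|$ for the Euclidean norm of the entries in these positions. Lemma~\ref{lem:scalar} gives $u_{i,t}^2+u_{j,t}^2\le C\ell_{i,t}$. Therefore
\[
|\mathcal H_tD|\le C\ell_{i,t}|D|,\qquad|\mathcal J_tF|\le2|F|/|b_{i,t}| .
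\]
Measure $(D,F)$ at time $t$ by $|D|+|F|/\ell_{i,t}$. Since $\ell_{i,t+1}\ge\rho^2\ell_{i,t}$ and $\eta_t\le2h_t$, the map $\mathcal L_t$ increases this quantity by a factor of at most $CY_{i,t}$. Multiply these factors and use \eqref{eq:good}. Removing the weights costs a factor $C\rho^{-2T}$, and passing from the Frobenius norm to the spectral norm costs $C\sqrt n$. This proves the first bound. The second follows from $|b_{i,t}|\ge h_t^3/Y_{i,t}$.
\end{proof}

\subsection{Step 3: control of the nonlinear terms}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Let $X_t=(U_t-\widetilde U_t,\,B_{t-1}-\widetilde B_{t-1})$, so that $X_1=(U_0,B_0)$ and $\|X_1\|\le2\xi$. By taking the constant in $\xi$ large, we can make $TG^3\sqrt\xi$ and $\rho^{-T}\sqrt\xi$ smaller than any given constant. We show by induction that $\|X_t\|\le\sqrt\xi$ for $t\le T$.

Suppose this holds up to time $t$. Since $\|\widetilde U_t\|\le1+K$ and $\|M-M_Q\|\le2\xi$,
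\[
B_t-\widetilde B_t=\mu(B_{t-1}-\widetilde B_{t-1})+\mathcal H_t(U_t-\widetilde U_t)+O(\xi).
\]
This has norm at most $C\sqrt\xi\le1/(4G)$. Lemma~\ref{lem:polar} and Taylor's theorem give $\|X_{t+1}-\mathcal L_tX_t\|\le CG^2\xi$, and the same holds at all earlier times. Unrolling the recursion and using Lemma~\ref{lem:linear},
\[
\|X_{t+1}\|\le G(2\xi+CTG^2\xi)\le\sqrt\xi .
\]
This completes the induction. Lemma~\ref{lem:scalar} now yields
\[
\|U_tU_t^\top-M\|\le\max_i|u_{i,t}^2-\lambda_i|+C\sqrt\xi\le Kh_t(2+Kh_t)+h_t\le2K^2h_t .\qedhere
\]
\end{proof}

To deduce Theorem~\ref{thm:small}, let $\alpha=\|U_0\|\le1$ and $Q=-\msign(B_0)$. Then $\|B_0\|\le2\alpha$. The columns of $B_0$ lie in the range of $Q$, so
\[
(I-QQ^\top)V\Lambda\,(V^\top U_0)=(I-QQ^\top)U_0U_0^\top U_0 .
\]
For $k<d$ this gives $\zeta(Q)\le\alpha^3/\sigma_r(V^\top U_0)\le\alpha$. For the stated $T$, the hypothesis on $\|U_0\|$ implies $2\alpha\le\xi$, and $2K^2\rho^T\le\eps$. Proposition~\ref{prop:decay} completes the proof.

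\section{Analysis for initializations of any scale (proof of Theorem~\ref{thm:main})}\label{sec:main}

Fix $\mu\in(0,1)$ and $\rho=\rho_\mu$. We first analyze one cycle and then one round, in units where $q=1$. These two steps are deterministic. Steps~3 and~4 then treat the two ranges of $k$.

\subsection{Step 1: the effect of one cycle}

Let $\cN(U)=U-\msign(U)$, so that $\|\cN(U)\|=\max_{i\le n}|\sigma_i(U)-1|$. For $Q\in\cO$ define
\[
\cP_QD=Q\sym(Q^\top D)\quad(k\le d),\qquad \cP_QD=\sym(DQ^\top)Q\quad(k>d).
\]
This is the projection onto the normal space of $\cO$ at $Q$. It does not increase the spectral norm, and $\cP_Q\cN(U)=\cN(U)$ for $Q=\msign(U)$. By Lemma~\ref{lem:polar}, the derivative of $\msign$ at $bQ$ is $(\mathrm{Id}-\cP_Q)/|b|$ for $b\ne0$. Hence the derivative of $\cN$ at $Q$ is $\cP_Q$.

The \emph{input} of a cycle is the pair $(U,B)$ formed by the current iterate and the buffer of the preceding step. Let $(U',B')$ be the iterate and buffer used in its fifth step. Thus $(U',B')$ results from four moves and five buffer updates. Put $c_\star=3\sum_{i=0}^4\mu^{4-i}p_i^2\ge3$.

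\begin{lemma}\label{lem:cycle}
Let $Q=\msign(U)$ and $x=\|\cN(U)\|+\|B\|$. If $x\le c$ and $\|M\|\le c$, then $\|U'-U\|\le C(x+\zeta(Q))$ and
\[
\|\cN(U')-\cN(U)\|+\|B'-\mu^5B-c_\star\cN(U)\|\le C\big(\zeta(Q)+(\|M\|+x)x\big).
\]
\end{lemma}

\begin{proof}
\emph{An exact orbit.} Let $b_i=\sum_{j\le i}\mu^{i-j}p_j^3$ and $l_i=\sum_{j\le i}\mu^{i-j}p_j$. By \eqref{eq:cancel}, $b_4=l_4=0$. Moreover
\[
b_0=1>0,\qquad b_1=\mu-1<0,\qquad b_2=\mu^2-\mu+y^3>0,\qquad b_3=-1/\mu<0 .
\]
For $i\le3$ and small $\|M\|$, the matrix $(b_iI-l_iM_Q)Q=Q(b_iI-l_iQ^\top MQ)$ has polar factor $\sign(b_i)Q$. So with target $M_Q$ and input $(Q,0)$, the successive iterates are $p_iQ$ and the buffers are $(b_iI-l_iM_Q)Q$. In this case $(U',B')=(Q,0)$.

\emph{Smoothness.} Define
\[
\Xi(U,B;M)=\big(\cN(U')-\cN(U),\ B'-\mu^5B-c_\star\cN(U)\big).
\]
Near $(Q,0;0)$, the maps $U'$, $B'$ and $\Xi$ are composed of polynomials and of $\msign$ evaluated near $Q,b_0Q,\dots,b_3Q$. By Lemma~\ref{lem:polar}, their first two derivatives are bounded by $C$ on a ball of radius $c$ in the spectral norm. The constants do not depend on $Q$, $d$ or $k$.

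\emph{The derivative at $(Q,0;0)$.} Set $M=0$, write $\cP=\cP_Q$, and denote first variations by dots. The derivative of $U\mapsto UU^\top U$ at $p_iQ$ is $p_i^2(\mathrm{Id}+2\cP)$. The variation of each of the four directions $\msign(\cdot)$ is annihilated by $\cP$. Hence
\begin{equation}\label{eq:normal}
\cP\dot U'=\cP\dot U,\qquad\cP\dot B'=\mu^5\cP\dot B+c_\star\cP\dot U .
\end{equation}
For the remaining part of $\dot B'$ we use an angular momentum; a related conserved quantity appears in \cite{rhee} for a momentum-free flow. Let $\Omega(U,B)=UB^\top-BU^\top$ if $k\le d$, and $\Omega(U,B)=U^\top B-B^\top U$ otherwise. Then $\Omega(\msign B,B)=0$ and $\Omega(U,UU^\top U)=0$. So a move preserves $\Omega$, and a buffer update multiplies it by $\mu$. Therefore $\Omega(U',B')=\mu^5\Omega(U,B)$.

Differentiating at $(Q,0)$ gives $\Omega(Q,\dot B'-\mu^5\dot B)=0$. The kernel of $\Omega(Q,\cdot)$ is the range of $\cP$. Together with \eqref{eq:normal}, this gives $\dot B'=\mu^5\dot B+c_\star\cP\dot U$. Thus the derivative of $\Xi$ in $(U,B)$ vanishes at $(Q,0;0)$.

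\emph{Conclusion.} The exact orbit gives $\Xi(Q,0;M_Q)=0$, so $\|\Xi(Q,0;M)\|\le C\zeta(Q)$ by \eqref{eq:zeta}. On the segment from $(Q,0;M)$ to $(U,B;M)$, the derivative of $\Xi$ in $(U,B)$ has norm at most $C(\|M\|+x)$. This proves the displayed bound. The bound on $U'-U$ follows by comparing with the exact orbit, since $U'$ is Lipschitz.
\end{proof}

\subsection{Step 2: the effect of one round}

\begin{proposition}\label{prop:round}
Consider $\mathsf{Round}(1,s,J,\beta,P)$ with $0\le\beta\le1$. Let $U,B$ be the iterate and buffer used in its launch step, and let $Q=-\msign(B)$. Suppose that $\|U\|,\|B\|\le s\le c$ and $\|M\|\le c$. If $k<d$, suppose also that
\begin{equation}\label{eq:floor}
\zeta(Q)+s\|M\|\le cs\,\omega^J .
\end{equation}
Then the iterate $U^+$ and buffer $B^+$ used in the first step after the round satisfy
\[
\|U^+-\beta Q\|\le Cs(\omega^J+\beta),\qquad\|B^+-\vartheta\nabla f(U^+)\|\le2\mu^P,\qquad\vartheta=1+\mu+\dots+\mu^P .
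\]
\end{proposition}

The proof needs a contraction estimate that tolerates arbitrary errors in the buffer. It must not rely on continuity of $\msign$, because the buffer of the fifth step may be singular.

\begin{lemma}\label{lem:descent}
Let $w>0$, $\|N\|\le w$, $\|Z-N\|\le w/50$ and $0\le\eta\le w/100$. If $W$ is any point of $\cO$ nearest to $Z$, then $\|N-\eta W\|\le w-\eta/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We bound $u^\top(N-\eta W)v$ for unit vectors $u,v$. The bound is clear if $u^\top Nv\le w-3\eta/2$. Otherwise put $w'=1.02w\ge\|Z\|$ and $p=u^\top Zv/w'\ge0.965/1.02>0.94$. Let $H=(Z^\top Z)^{1/2}/w'$, so that $Z=w'WH$ and $0\preceq H\preceq I$. Then $\|Hv\|\ge p$ and $(I-H)^2\preceq I-H^2$. Hence
\[
u^\top Wv=p+u^\top W(I-H)v\ge p-\sqrt{1-p^2}\ge\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Put $a=(1-\mu)/200$ and $w_j=200s\omega^j$. Then $\omega=1-a/4$, and the fifth step of cycle $j$ has size $aw_j$. Let $(U^j,B^j)$ be the iterate and the most recently used buffer after $j$ cycles. Define
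\[
Q^j=\msign(U^j),\qquad N^j=\cN(U^j),\qquad Z^j=(1-\mu^5)B^j/c_\star .
\]
We show by induction on $j\le J$ that
\begin{equation}\label{eq:inv}
\|N^j\|\le w_j,\qquad\|Z^j-N^j\|\le w_j/100,\qquad\|U^{i+1}-U^i\|\le C_1w_i\quad(i<j).
\end{equation}
The constants $C_1,C$ in this proof do not depend on the small constant $c$ in the hypotheses. For $j=0$ we have $U^0=U+Q$ and $B^0=B$. So $\|N^0\|,\|Z^0\|\le s$, and \eqref{eq:inv} holds.

Assume \eqref{eq:inv} for $j$. Summing the increments, and then using \eqref{eq:zeta} and \eqref{eq:floor}, gives
\begin{equation}\label{eq:drift}
\|Q^j-Q\|\le Cs,\qquad\zeta(Q^j)\le Ccw_j\le w_j .
\end{equation}
Let $j<J$, and apply Lemma~\ref{lem:cycle} with $x\le Cw_j$. Its first bound, with $\zeta(Q^j)\le w_j$, gives $\|U^{j+1}-U^j\|\le C_1w_j$ and fixes $C_1$. Its second bound is at most $Ccw_j$.

We have $B^{j+1}=B'$ and $U^{j+1}=U'-aw_jW$, where $W=\msign(B^{j+1})$. Both $U'$ and $U^{j+1}$ lie within $Cw_j$ of $Q^j$, so $N^{j+1}=\cN(U')-aw_j\cP_{Q^j}W+O(w_j^2)$. For small $c$ we obtain
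\[
Z^{j+1}-N^j=\mu^5(Z^j-N^j)+E_1,\qquad N^{j+1}=\cP_{Q^j}(N^j-aw_jW)+E_2,
\]
with $\|E_1\|,\|E_2\|\le aw_j/20$. In particular $\|Z^{j+1}-N^j\|\le w_j/50$. Lemma~\ref{lem:descent} gives
\[
\|N^{j+1}\|\le(1-a/2+a/20)w_j\le w_{j+1}.
\]
Since $\mu^5\le\mu=1-200a$, we also have
\[
\|Z^{j+1}-N^{j+1}\|\le(\mu/100+1.1a)w_j=(1-90a)w_j/100\le w_{j+1}/100 .
\]
This completes the induction.

By \eqref{eq:inv} and \eqref{eq:drift} at $j=J$, the buffer of the return step is $(I-M_{Q^J})Q^J+O(w_J)$. Its norm is at most $2$, and by Lemma~\ref{lem:polar} its polar factor is $Q^J+O(w_J)$. Therefore
\[
U^+=\beta Q^J+O(w_J)=\beta Q+O(s\beta+s\omega^J).
\]
The iterate does not move during the pause. So $B^+$ equals $\vartheta\nabla f(U^+)$ plus $\mu^{P+1}$ times the buffer of the return step.
\end{proof}

\subsection{Step 3: the case $k\ge d$}

In both parts of the theorem, the schedule ends with $T_1=\lceil K\log(2K^2R^2/\eps)\rceil\le CL$ steps of \eqref{eq:geo}, drawn independently of everything before. We apply Proposition~\ref{prop:decay} to these steps, with failure probability $\delta/2$. Its threshold satisfies $\xi\ge e^{-CL}$. It therefore suffices to show that, in units where $R=1$, the warm-up ends with
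\begin{equation}\label{eq:goal}
\max\{\|U^+\|,\ \|B^+\|,\ \zeta(\msign B^+)\}\le\xi .
\end{equation}

For $k\ge d$, use $\mathsf{Round}(C_2R,R,J,0,J)$ with a large constant $C_2$. In units where $q=1$, we have $s=1/C_2$, $\|U_0\|\le s$, $\|M\|\le s^2$ and $\|B_0\|\le2s^3\le s$. Proposition~\ref{prop:round} applies. Since $\mu\le\omega$, it gives $\|U^+\|,\|B^+\|\le C\omega^J$. Changing to units where $R=1$ costs a constant factor, and $\zeta\equiv0$. So \eqref{eq:goal} holds with $J=\lceil CL\rceil$. The total length is $6J+2+T_1\le CL$, which proves part (a).

\subsection{Step 4: the case $r\le k<d$}

\paragraph{Step 4.1: choice of parameters.}
We have $L\ge1$ and $2\le kL/(\gamma\delta)\le e^{2L}$. We may assume $S\le e^{2C_0L}$, since lowering $S$ to this value changes the claimed bound on $T$ by at most a constant factor. Set
\[
\tau=S^{-1/4},\qquad q=R\tau^{-3},\qquad m=\Big\lceil\frac{C_3L}{\log(1/\tau)}\Big\rceil,\qquad\Gamma=\frac{24k}\delta,\qquad H=\frac{3\Gamma}\gamma .
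\]
The constant $C_3$ is fixed in Step~4.4 and does not depend on $C_0$. By taking $C_0$ large, we ensure that $m\le C_3L+1$ and that
\begin{equation}\label{eq:tau}
m\tau H^2\Gamma^2\le c
\end{equation}
for a constant $c$ as small as we wish.

We work in units where $q=1$, so that $R=\tau^3$ and $\|M\|\le\tau^6$. Draw $\chi>0$ with $\chi^2$ uniform on $[1/8,1/4]$, and put
\[
s_i=\tau^{3+i},\qquad\beta_i=\chi s_{i+1}.
\]
Let $J$ and $P$ be the least integers with $\omega^J\le\tau^2$ and $\mu^P\le\tau s_m^3$. The warm-up consists of $\mathsf{Round}(1,s_i,J,\beta_i,P)$ for $i=0,\dots,m-1$.

\paragraph{Step 4.2: avoiding the eigenvalues of $M$.}
Let $D_i=(I-\Lambda/\beta_i^2)^{-1}$. We claim that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:products}
\|D_iD_{i+1}\cdots D_j\|\le\Gamma\qquad\text{for all }i\le j .
\end{equation}
Fix an eigenvalue $\lambda$ of $\Lambda$. The numbers $x_i=\lambda/\beta_i^2$ form a geometric sequence with ratio $\tau^{-2}\ge100$. Each factor $|1-x_i|^{-1}$ with $x_i\ge2$ is at most $1$. The factors with $x_i\le1/2$ have product at most $\exp(2\sum x_i)<3$.

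Over the whole range of $\chi$, at most one index $i$ can have $x_i\in(1/2,2)$. For that index, $\mathbb P(|1-x_i|\le x)\le4x$ for every $x>0$. Taking $x=\delta/(8k)$ and a union bound over the $r\le k$ eigenvalues proves the claim. We assume \eqref{eq:products} from now on.

\paragraph{Step 4.3: induction over the rounds.}
Let $U_{(i)},B_{(i)}$ be the iterate and buffer used in the first step after $i$ rounds, and let $Q_i=-\msign(B_{(i)})$. We show for $0\le i\le m$ that
\begin{equation}\label{eq:rounds}
\|U_{(i)}\|\le s_i,\qquad\|B_{(i)}\|\le C\tau^6s_i,\qquad\zeta(Q_i)\le CHs_i^2 .
\end{equation}
To keep track of the overlap with $V$, we also construct $A_i\in\R^{d\times r}$ such that
\begin{equation}\label{eq:graph}
Q_iQ_i^\top A_i=A_i,\qquad V^\top A_i=I,\qquad\|A_i\|\le H .
\end{equation}
For $i=0$, \eqref{eq:rounds} follows from the hypotheses. We take $A_0=Q_0(V^\top Q_0)^\dagger$, so that $\|A_0-V\|\le\|A_0\|\le1/\gamma$.

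Assume both statements up to some $i<m$. Then $\zeta(Q_i)+s_i\|M\|\le CH\tau^3s_i$, while $\omega^J\ge\omega\tau^2$. So \eqref{eq:tau} implies \eqref{eq:floor}, and Proposition~\ref{prop:round} applies. It shows that $\widehat U=U_{(i+1)}/\beta_i$ and $\widehat B=B_{(i+1)}/(\vartheta\beta_i^3)$ satisfy
\begin{equation}\label{eq:hat}
\widehat U=Q_i+O(\tau),\qquad\widehat B=\widehat U-\beta_i^{-2}M\widehat U+O(\tau).
\end{equation}
The second identity uses $\widehat U^\top\widehat U=I+O(\tau)$. The constants in \eqref{eq:hat} come from Proposition~\ref{prop:round} alone, so they do not grow with $i$. Since $\chi\le1/2$, the first two bounds in \eqref{eq:rounds} follow for $i+1$.

Next, $V^\top\widehat UQ_i^\top A_i=I+O(\tau H)$ is invertible. Put $Y=Q_i^\top A_i(V^\top\widehat UQ_i^\top A_i)^{-1}$ and $A'=\widehat UY$. Then
\[
\|Y\|\le2H,\qquad V^\top A'=I,\qquad A'=A_i+O(\tau H^2).
\]
Because $MA'=V\Lambda$ exactly, \eqref{eq:hat} gives
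\begin{equation}\label{eq:power}
\widehat BY=A'-\beta_i^{-2}V\Lambda+O(\tau H).
\end{equation}
The matrix $I-Q_{i+1}Q_{i+1}^\top$ annihilates the left side. Hence $\zeta(Q_{i+1})\le CH\beta_i^2$, which is the third bound in \eqref{eq:rounds}.

Now multiply \eqref{eq:power} on the right by $D_i$:
\[
A'':=\widehat BYD_i=V+(A'-V)D_i+O(\tau H\Gamma).
\]
Here $\|A''\|\le CH\Gamma$ and $V^\top A''=I+O(\tau H\Gamma)$. Define $A_{i+1}=A''(V^\top A'')^{-1}$. It has the first two properties in \eqref{eq:graph}, and
\[
A_{i+1}-V=(A_i-V)D_i+O(\tau H^2\Gamma^2).
\]
Unrolling this recursion and using \eqref{eq:products} and \eqref{eq:tau},
\[
\|A_{i+1}\|\le1+\Gamma\big(1/\gamma+Cm\tau H^2\Gamma^2\big)\le3\Gamma/\gamma=H .
\]
This completes the induction.

\paragraph{Step 4.4: conclusion.}
Return to units where $R=1$. This multiplies $U$, $M$ and $B$ by $\tau^{-3}$, $\tau^{-6}$ and $\tau^{-9}$. By \eqref{eq:rounds} at $i=m$, the three quantities in \eqref{eq:goal} are at most $\tau^m$, $C\tau^m$ and $CH\tau^{2m}\le C\tau^m$. Since $\tau^m\le e^{-C_3L}$, \eqref{eq:goal} holds for a large $C_3$. The total failure probability is at most $\delta$.

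Every learning rate is at most $(y+z)R\tau^{-3}\le SR$. Finally, $J\le C\log(1/\tau)$, $P\le Cm\log(1/\tau)$ and $m\log(1/\tau)\le CL$. Therefore
\[
T=m(5J+P+2)+T_1\le CmL\le CL(1+L/\log S).
\]
This proves part (b).

\section{Discussion}

We have shown that \muon{} with momentum does not need an aligned or small initialization to factorize a matrix at a rate free of the condition number. The learning rates alone can produce the alignment. The result has limits. The warm-up is tuned to $\mu$, contains pauses, and assumes exact gradients and exact orthogonalization. Its length depends on the target accuracy, and it adds a term $\log(n/\delta)$ that the iteration count of \cite{ma} does not have. Two questions remain open.
\begin{itemize}
\item \emph{Simpler schedules.} Our cancellation needs $\mu>0$. Theorem~\ref{thm:lower} rules out a fixed geometric decay for $\mu=0$, but it does not rule out slower or adaptive decay, such as the rule used in the experiments of \cite{ma}.
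\item \emph{Bounded steps for narrow factors.} We do not know whether $O(L)$ iterations can be achieved for $k<d$ with all learning rates of order $R$.
\end{itemize}

\appendix

\section{Overlap of random initializations (proof of Lemma~\ref{lem:init})}\label{app:init}

Constants in this appendix are absolute. We use two published facts.
\begin{itemize}
\item A standard Gaussian $j\times j$ matrix satisfies $\mathbb P(\sigma_j\le x/\sqrt j)\le x$. This is due to Edelman; see \cite[(3.2)]{rv}.
\item Let $\Sigma\subset\R^p$ be the zero set of a nonzero polynomial of degree at most $D$. A uniform point of a ball of radius $b$ lies within distance $x$ of $\Sigma$ with probability at most $16e\,pDx/b$. This is \cite[Theorem~1.1]{basu} in codimension one. Outside the range of $x$ allowed there, the bound exceeds $1$.
\end{itemize}
A standard Gaussian vector in $\R^p$ is uniform in a centered ball whose random radius $b$ satisfies $b^2\sim\chi^2_{p+2}$. As $\mathbb E\,b^{-1}\le1$, the second bound holds for such a vector with $b$ replaced by $1$.

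Suppose that $V^\top\nabla f(U)$ has rank $r$, and put $A=\nabla f(U)(V^\top\nabla f(U))^\dagger$. Then $V^\top A=I$, and the columns of $A$ lie in the range of $\msign(\nabla f(U))$. So $\gamma(U)\ge1/\|A\|$. Since $\|(I-VV^\top)\nabla f(U)\|\le\|U\|^3$,
\begin{equation}\label{eq:overlap}
\frac1{\gamma(U)}\le1+\frac{\|U\|^3}{\sigma_r(V^\top\nabla f(U))}.
\end{equation}
For $Q\in\cO$ we have
\begin{equation}\label{eq:haar}
V^\top\nabla f(\alpha Q)=\alpha^3(I-\Lambda/\alpha^2)V^\top Q .
\end{equation}
Hence $\det(V^\top\nabla f(U)\nabla f(U)^\top V)$ is a nonzero polynomial in $U$, of degree at most $6r$. Its zero set $\Sigma$ has measure zero, which proves the first claim.

Let $X$ be a standard Gaussian $d\times k$ matrix, and let $Z=6d/\delta$. By Markov's inequality and the first fact, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:gauss}
\max\{\|X\|,\ 1/\sigma_k(X),\ 1/\sigma_r(V^\top X)\}\le Z .
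\end{equation}
The matrix $Q=\msign(X)$ is uniform on $\cO$, and \eqref{eq:gauss} implies $\sigma_r(V^\top Q)\ge Z^{-2}$. This bounds $\sigma_r(V^\top U_0)/\|U_0\|$ in both cases.

In case (ii), each eigenvalue $\lambda$ of $\Lambda$ satisfies $\mathbb P(|1-\lambda/\alpha^2|\le x)\le4x$. Take $x=\delta/(8r)$ and combine \eqref{eq:overlap} with \eqref{eq:haar}.

In case (i), rescale so that $U_0=X$. Put $N=X^\top X$, so that $X=QN^{1/2}$ and $\nabla f(X)=(QN-MQ)N^{1/2}$. Suppose that \eqref{eq:gauss} holds and that $\sigma_r(V^\top\nabla f(X))\le x\le Z^{-5}$. Then there is a unit vector $v$ in the range of $V$ for which $w=NQ^\top v-Q^\top Mv$ has norm at most $Zx$.

Since $\|Q^\top v\|\ge Z^{-2}$, a scaled reflection gives a symmetric $E$ with $EQ^\top v=-w$ and $\|E\|\le Z^3x$. Then $N+E\succeq0$, and $X'=Q(N+E)^{1/2}$ satisfies $\nabla f(X')^\top v=0$. So $X'\in\Sigma$. Moreover
\[
\|X'-X\|=\|(N+E)^{1/2}-N^{1/2}\|\le\|E\|/\sigma_k(X)\le Z^4x .
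\]
By the second fact, this event has probability at most $Cdkr\sqrt k\,Z^4x$. That is at most $\delta/2$ for $x=(\delta/d)^C$. Now \eqref{eq:overlap} completes the proof.

\section{Lower bound for the geometric schedule (proof of Theorem~\ref{thm:lower})}\label{app:lower}

Rescale so that $M=vv^\top$. Then $\alpha\ge1$, and $\eta_t$ is uniform on $[h_t,2h_t]$, where $h_t=h_0\rho^t$ and $h_0\ge1$. Write $u_t=U_t$, $a_t=\|u_t\|$, $\phi_t=|v^\top u_t|/a_t$ and $w_t=\msign(\nabla f(u_t))$.

The vector $\nabla f(u_t)/a_t^3$ lies within $\phi_t/a_t^2$ of the unit vector $u_t/a_t$. So $\|w_t-u_t/a_t\|\le2\phi_t/a_t^2$, and
\[
u_{t+1}=(a_t-\eta_t)u_t/a_t+e_t,\qquad\|e_t\|\le2\eta_t\phi_t/a_t^2 .
\]
It follows that $|v^\top u_{t+1}|\le a_{t+1}\phi_t+2\|e_t\|$, that is,
\begin{equation}\label{eq:angle}
\phi_{t+1}\le\phi_t\Big(1+\frac{4\eta_t}{a_t^2a_{t+1}}\Big).
\end{equation}

Let $N$ be the first time with $h_N\le(1-\rho)/8$. Then $\sum_{t\ge N}\eta_t\le1/4$ and $\sum_{t<N}h_t^{-1/2}\le C$. Since $a_{t+1}\ge|w_t^\top u_t-\eta_t|$, we have $\mathbb P(a_{t+1}\le x)\le2x/h_t$. So for a small $c$, with probability at least $0.995$,
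\[
a_1\ge ch_0\qquad\text{and}\qquad a_{t+1}\ge c\sqrt{h_t}\quad\text{for all }t<N .
\]
On this event, the fraction in \eqref{eq:angle} is at most $C$ for $t=0$, and at most $Ch_t^{-1/2}$ for $1\le t<N$. Hence $\phi_t\le C\phi_0$ for all $t\le N$. Because $\mathbb E\phi_0^2=1/d$, for large $d$ we get $\max_{t\le N}\phi_t\le1/8$ with probability at least $0.99$.

For $t\le N$, testing on unit vectors orthogonal to $u_t$ gives $\|u_tu_t^\top-M\|\ge1-\phi_t^2\ge3/4$. Now let $t>N$, so that $\|u_t-u_N\|\le1/4$. If $a_N\le2$, then $|v^\top u_t|\le1/2$ and the error is at least $3/4$. If $a_N>2$, the error is at least $a_t^2-1>1$. In the original units, the error is always at least $3\eps/2$.

\section{A technical lemma}

The following facts about the polar factor are classical; see \cite[Chapters~5 and~8]{higham}. We include a proof because we need constants free of the dimension.

\begin{lemma}\label{lem:polar}
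Let $\sigma_n(B)\ge b>0$. On the ball of radius $b/4$ around $B$, the map $\msign$ is smooth. For $j=1,2$, its $j$-th derivative there has norm at most $Cb^{-j}$ with respect to the spectral norm, where $C$ is absolute. If $B$ is diagonal with entries $b_1,\dots,b_n$, the derivative at $B$ is the map $\mathcal J$ in \eqref{eq:entries}.
\end{lemma}

\begin{proof}
For $X$ in the ball, let
\[
H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}-\frac b2I .
\]
All eigenvalues of $H$ have modulus at least $b/4$. By the singular value decomposition, $\msign(X)$ is the upper right block of
\[
\sign(H)=\frac1\pi\,\mathrm{p.v.}\!\int_{\R}(H-\mathrm i\theta I)^{-1}\,d\theta .
\]
The $j$-th derivative of the integrand in $X$ has norm at most $j!\,(b^2/16+\theta^2)^{-(j+1)/2}$. Integration gives the bounds.

For the formula, we may transpose so that $k\le d$, and flip the signs of columns so that all $b_i>0$. Differentiate the polar decomposition $X=WY$ at $X=B$ in the direction $F$. The top $k\times k$ block of $\dot W$ is skew-symmetric, and $\dot Y$ is symmetric. We have $F_{ij}=\dot W_{ij}b_j+\dot Y_{ij}$ for $i\le k$, and $F_{ij}=\dot W_{ij}b_j$ for $i>k$. Solving for $\dot W$ gives \eqref{eq:entries}.
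\end{proof}

\end{document}
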